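# FUSING SPECTRAL MEMORIES AT THE MINIMAX DESCENT LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectral update that selects one gradient memory must forget every direction at the same speed. We determine, up to polylogarithmic factors, how small the descent loss can be without this restriction. The answer depends on the amplitudes of past gradients and on the number of directions in which their polar factors have moved. One rule attains it without knowing either. The rule removes from each original-data memory a few directions that conflict with newer memories, then fits one isometry to what remains. Its guarantee holds at each step, for square or rectangular matrices, under feedback, and with arbitrary noncommuting or singular amplitudes. It has no additive selection cost. For matrices at least twice as tall as they are wide, we prove a matching lower bound for every profile of amplitudes and drift ranks. On an explicit path with $r$ columns, every scalar memory loses nearly a factor $r$ more, even if chosen in hindsight. Under unknown anisotropic curvature, the rule improves the leading term of the usual Muon complexity bound by up to nearly $r^2$.

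## 1 INTRODUCTION

An old gradient need not be stale in all directions at once. Its polar factor may have moved in one direction and stayed fixed in hundreds. Its amplitudes may have changed without affecting the best update at all. We ask how much of such a history any rule can use.

We work in the model of Anonymous (2027). The rule observes an $m\times r$ matrix $G_t$, with $m\ge r$, and outputs a contraction $P_t$:

$$G_t=S_t+\sigma Z_t,\qquad \mathcal D(S_t,P_t)=\|S_t\|_*-\langle S_t,P_t\rangle_F. \tag{1}$$

Here $\sigma$ is known, the $Z_t$ are independent standard Gaussian matrices, and $S_t$ may depend on the past.

A *scalar memory* outputs $\operatorname{polar}(\sum_s h_sG_s)$ with real weights $h_s$. If one direction has just changed, it must either keep that stale direction or admit fresh noise in all $r$ directions. Better selection of the weights cannot remove this cost.

Our rule reads each memory $M$ as an approximate equation $U(M^\top M)^{1/2}\approx M$ for the current polar factor $U$. It visits the memories from newest to oldest and keeps a jointly solvable part of their equations.

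**Contributions.** The main step is a deterministic fusion theorem. One efficiently computable isometry inherits the accuracy of every memory, apart from a number of directions proportional to the drift (Theorem 1). This gives a loss bound for every signal path (Theorem 2), which is minimax optimal up to logarithms (Theorem 3). Section 4 separates fusion from all scalar memories and shows that a natural stronger guarantee is impossible. Section 5 gives the consequence for optimization.

**Relation to memory selection.** Anonymous (2027) aggregates original-data polar memories by SURE exponential weights when $m>r$. That oracle inequality has an additive remainder containing an uncontrolled response term. The paper also reports large adaptation costs with null directions, and notes that matrix bias overcharges harmless amplitude changes. Its lower bound concerns a fixed library of actions. We use its loss and take these limitations as our starting point.

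Testing longer windows against shorter ones is the method of Lepski (1990) and Goldenshluger & Nemirovski (1997). Mazzetto & Upfal (2023) and Huang & Wang (2023) use this idea under drift. These methods choose one window. Our test is a version for matrices under an isometry constraint. Matsuda (2024) obtains directional adaptation by matrix shrinkage for quadratic loss.

**Momentum and matrix analysis.** Li et al. (2026) analyze momentum as denoising before orthogonalization. Chen et al. (2026) motivate longer memory for slowly varying directions, and Zhu et al. (2026) use multiscale momentum in flat directions. We know of no earlier minimax characterization of directional memory for (1). Our proofs adapt three classical tools: the Sylvester equation for polar factors (Li, 1995), logarithmic continuity of the matrix modulus (Kato, 1973; Davies, 1988), and low-rank approximation of Sylvester solutions (Beckermann & Townsend, 2017).

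## 2 TWO KINDS OF CHANGE IN A GRADIENT HISTORY

Write $\|\cdot\|$ for the operator or Euclidean norm, $s_j$ for decreasing singular values, and $|M|=(M^\top M)^{1/2}$. An isometry satisfies $P^\top P=I$, and $\operatorname{polar}(M)$ is any isometry with $M=\operatorname{polar}(M)|M|$. For $A\succeq0$, let $\|A\|_{(d)}$ be the sum of its $d$ largest eigenvalues. The constants $c,C$ are absolute.

Fix $t$ and write $S_t=UH$, with $U$ an isometry and $H\succeq0$. An ordered *bank* of nonzero deterministic kernels $h_0,\dots,h_K$ defines

$$M_k=\sum_{s\le t}h_{k,s}G_s,\qquad \bar S_k=\sum_{s\le t}h_{k,s}S_s,\qquad \tau_k=\sigma\sqrt m\,\|h_k\|. \tag{2}$$

We require $M_0=G_t$. Exponential averages are allowed. In the *dyadic bank*, $M_k$ averages the $2^k$ gradients at lags $2^k-1,\dots,2^{k+1}-2$, and $K=\lfloor\log_2(t+1)\rfloor-1$. Then $\tau_k^2=m\sigma^2/2^k$ and $2^K>t/4$.

**Amplitude change and polar drift.** A *description* of the history is any decomposition

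$$\bar S_k=UH_k+E_k+L_k,\qquad H_k\succeq0,\quad \|E_k\|\le\tau_k,\quad \operatorname{rank}L_k\le\rho_k, \tag{3}$$

with $H_0=H$ and integers $0=\rho_0\le\dots\le\rho_K\le\rho_{K+1}=r$. Every history has a description. The amplitudes $H_k$ need not commute or be comparable. The drift $L_k$ may have any size and orientation.

Associate with a description the quantities

$$\Omega_k=I+\sum_{i\le k}\frac{H_i^2}{\tau_i^2},\qquad \Psi_k=\big\|H^{1/2}\Omega_k^{-1}H^{1/2}\big\|_{(\rho_{k+1})}. \tag{4}$$

Thus $\Omega_k$ is the precision supplied by memories $0,\dots,k$. The term $\Psi_k$ prices the $\rho_{k+1}$ directions in which older memories may be useless.

**A test for isometric consistency.** Given normalized memories $Y_0,\dots,Y_K$, let $\ell$ be the least integer with $\ell\ge K+1$ and $\sum_k\|Y_k\|\le2^\ell$. Put $\gamma=7\ell$ and concatenate:

$$\mathbf Y=[\,Y_0\ \cdots\ Y_K\,],\qquad \mathbf W=[\,|Y_0|\ \cdots\ |Y_K|\,].$$

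An isometry can map $\mathbf W$ close to $\mathbf Y$ only if $\|\mathbf Wx\|\approx\|\mathbf Yx\|$. We express this through $2\ell$ quadratic forms, indexed by a sign and by $\epsilon\in\{2^{-1},\dots,2^{-\ell}\}$:

$$q_{\epsilon,\pm}(x)=\epsilon\big(\|\mathbf Yx\|^2+\|\mathbf Wx\|^2\big)+\frac{\gamma^2}{\epsilon}\|x\|^2\pm\big(\|\mathbf Yx\|^2-\|\mathbf Wx\|^2\big). \tag{5}$$

**Algorithm 1** Spectral memory fusion

*Require:* $Y_0,\dots,Y_K$, newest first.

1. For $k=0,\dots,K$:
   - For each form $q$ in (5), compute its Schur complement on $\mathbb R^r$, namely $\tilde q(z)=\min\{q(x,z,0):x\in V_0\oplus\dots\oplus V_{k-1}\}$.
   - Let $V_k$ be the intersection of the positive eigenspaces of these $2\ell$ complements.
2. Put $V=V_0\oplus\dots\oplus V_K$ and $O=\operatorname{polar}\big((\mathbf W|_V)^\top\big):\mathbb R^r\to V$.
3. Output $P=\operatorname{polar}(\mathbf YO)$.

The output is the polar factor of a matrix-weighted sum of the memories. Counting eigendecompositions at their usual cubic cost, the algorithm takes $mr^2\operatorname{poly}(\ell)$ operations.

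**Theorem 1 (Simultaneous accuracy).** *Algorithm 1 is well defined on every input. Suppose $Y_k=UH_k+E_k+L_k$, where $U$ is an isometry, $H_k\succeq0$, $\|E_k\|\le1$, and $\operatorname{rank}L_k\le\rho_k$ with $\rho_k$ nondecreasing. Then, for every $k$, the matrix*

$$(P-U)\Big(I+\sum_{i\le k}H_i^2\Big)^{1/2} \tag{6}$$

*has at most $8\ell^5\rho_k$ singular values above $207\ell^2$.*

The Schur complement charges each conflict to the older memory, so recent information is never discarded. We count conflicts against $U$ rather than against an intermediate estimate, so errors do not compound. Appendices A and B give the proof.

## 3 THE MINIMAX LOSS OF A HISTORY

For $\delta\in(0,1)$, put $a=3+\sqrt{2\log((K+1)/\delta)/m}$. The *fused update* $P_t$ is the output of Algorithm 1 on $Y_k=M_k/(a\tau_k)$.

**Theorem 2 (Pathwise loss).** *For any bank and any signal process, with probability at least $1-\delta$, every description (3) satisfies*

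$$\boxed{\ \mathcal D(S_t,P_t)\le Ca^2\ell^9\sum_{k=0}^K\Psi_k.\ } \tag{7}$$

*On the same event, $\ell\le\max\{K+1,\lceil\log_2\sum_k(1+\|\bar S_k\|/\tau_k)\rceil\}$.*

The description is chosen in the analysis and may depend on the realized noise. The only probabilistic input is a bound on each $\|M_k-\bar S_k\|$, so any noise law with such bounds can be treated in the same way.

For the converse, use the dyadic bank with $t=2^{K+1}-1$. Fix any $H_0,\dots,H_K\succeq0$ and any rank profile as in (3). Let $\mathcal C$ consist of the paths that equal $U_kH_k$ throughout block $k$, where the $U_k$ are isometries with

$$\operatorname{rank}(U_k-U_0)\le\rho_k.$$

Each such path has a description with these amplitudes and ranks.

**Theorem 3 (Matching lower bound).** *Let $m\ge2r$. Consider any contraction-valued rule, possibly randomized and given the $H_k$ and $\rho_k$. On some path in $\mathcal C$, with probability at least $1/4$, its loss at time $t$ is at least $c\max_k\Psi_k$.*

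Hence, at any fixed confidence above $3/4$, the minimax loss over $\mathcal C$ is

$$\max_{0\le k\le K}\ \Big\|H_0^{1/2}\Big(I+\sum_{i\le k}\frac{2^iH_i^2}{m\sigma^2}\Big)^{-1}H_0^{1/2}\Big\|_{(\rho_{k+1})}, \tag{8}$$

up to factors polylogarithmic in $t$ and the signal-to-noise ratio. The same rule attains (8) for all these classes. The two proofs are in Appendices B and C.

## 4 DIRECTIONAL EFFICIENCY AND ITS LIMITS

From now on we use the dyadic bank. The notation $\tilde O$ hides powers of logarithms of the horizon, $1/\delta$, and $2+\max_s\|S_s\|/\sigma$.

**Amplitudes and weak directions.** Suppose all signals share a polar factor. We may then take $\rho_0=\dots=\rho_K=0$, whatever their amplitudes, and (7) becomes $\tilde O(\operatorname{tr}H\Omega_K^{-1})$. For a constant signal with positive singular values $\lambda_j$, this is

$$\tilde O\Big(\sum_j\min\Big\{\lambda_j,\frac{m\sigma^2}{t\lambda_j}\Big\}\Big).$$

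Up to logarithms, the adaptive rule therefore attains the bound that Anonymous (2027, Eq. 19) proves for the full-history comparator. Null directions cost nothing.

**Corollary 4 (A separate window for each drift direction).** *Each statement holds with probability at least $1-\delta$.*

*(i) Put $e_j=\min_k\{\tau_k+\max_{i\le k}s_j(\bar S_i-S_t)\}$. Then*

$$\mathcal D(S_t,P_t)=\tilde O\Big(\min\Big\{\sum_{j=1}^re_j,\ \frac1{s_r(S_t)}\sum_{j=1}^re_j^2\Big\}\Big).$$

*(ii) Suppose $S_t=U_t|S_t|$ with isometries $U_t$ and $0\prec\lambda I\preceq|S_t|\preceq\bar\lambda I$. Running each step at level $\delta/T$ gives*

$$\sum_{t\le T}\mathcal D(S_t,P_t)=\tilde O\Big(\frac{m\sigma^2\bar\lambda}{\lambda^2}\Big[r+\sum_{t=2}^T\operatorname{rank}(U_t-U_{t-1})\Big]\Big).$$

In (i), the minimum over windows lies inside the sum over directions. In (ii), a switch is charged by its rank and there is no $\sqrt T$ term.

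**Proposition 5 (Scalar memories lose nearly a factor $r$).** *Let $r\ge64$, $m\ge2r$, $t=r$, and $\lambda=\sigma\sqrt{mr}$. There is a deterministic path on which, with probability at least $1-2e^{-m/2}$,*

$$\inf_{h\in\mathbb R^t\setminus\{0\}}\mathcal D\Big(S_t,\operatorname{polar}\sum_sh_sG_s\Big)\ge\frac\lambda{162}.$$

*On this path, the fused update loses at most $Ca^2\lambda(\log r)^9/r$ with probability at least $1-\delta$.*

Since $\mathcal D$ is affine in the action, the lower bound also covers every mixture of scalar-memory actions, including the SURE mixture.

**Why drift is charged to the most expensive directions.** In (4), $\Psi_k$ takes the largest eigenvalues, wherever the drift occurred. One might hope to charge each drifting direction only by its own current amplitude, and so match the best memory on every path. No rule can match the best memory in this sense.

**Proposition 6 (No pointwise multiplicative oracle).** *Let $m=3$, $r=2$, $\sigma=1$, and $t=n^2\ge4$. Consider the two memories that average the last $n$ gradients and all $t$ gradients. Every rule has, on some deterministic path, expected loss at time $t$ at least $c\sqrt t$ times that of the better memory.*

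The obstruction is a direction that flips and then vanishes undetectably. Appendix D proves the three results of this section.

## 5 APPLICATION: UNKNOWN ANISOTROPIC CURVATURE

Let $S_t=\nabla f(\Theta_t)$, $\Theta_{t+1}=\Theta_t-\eta P_t$, and $\Delta=f(\Theta_1)-\inf f<\infty$. Assume one of the following for some $r\times r$ matrix $\mathsf L\succ0$ and all $\Theta,\Theta'$.

(a) $\|(\nabla f(\Theta)-\nabla f(\Theta'))\mathsf L^{-1/2}\|_F\le\|(\Theta-\Theta')\mathsf L^{1/2}\|_F$. Put $\Lambda=(\operatorname{tr}\mathsf L)^{1/2}(\operatorname{tr}\mathsf L^{1/5})^{5/2}$.

(b) $\|(\nabla f(\Theta)-\nabla f(\Theta'))\mathsf L^{-1}\|\le\|\Theta-\Theta'\|$. Put $\Lambda=(\operatorname{tr}\mathsf L^{1/3})^3$.

Condition (a) is one-sided anisotropic smoothness, as in An et al. (2025). The quadratic $\frac12\operatorname{tr}(\Theta\mathsf L\Theta^\top)$ satisfies both.

**Corollary 7 (Stationarity).** *With a suitable constant step size, and each step run at level $\delta/T$, we have $T^{-1}\sum_{t\le T}\|\nabla f(\Theta_t)\|_*\le\varepsilon$ with probability at least $1-\delta$ for*

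$$T=\tilde O\Big(1+\frac{\Delta\operatorname{tr}\mathsf L+mr^2\sigma^2}{\varepsilon^2}+\frac{\Delta\,\Lambda\,m\sigma^2}{\varepsilon^4}\Big). \tag{9}$$

The step size depends on the scalars $\Lambda$ and $\operatorname{tr}\mathsf L$. The eigenvectors of $\mathsf L$ are not needed. In this noise model, the usual Muon bound has $r^2\operatorname{tr}\mathsf L$ in place of $\Lambda$ (Shen et al., 2025). Hölder's inequality gives $\Lambda\le r^2\operatorname{tr}\mathsf L$ in both cases. For eigenvalues $j^{-3}$, the factor $r^2$ becomes $O(r)$ under (a) and $O(\log^3r)$ under (b). Appendix E gives the proof.

## 6 DISCUSSION AND CONCLUSION

Formula (8) describes what a gradient history is worth to a spectral update. Past amplitudes supply precision, polar drift removes it in a limited number of directions, and the current amplitude prices what is missing. Reaching this value can require matrix weights, but it requires no sample splitting.

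The logarithmic exponent and constants are large, and we make no claim about practical performance. The lower bound assumes $m\ge2r$ and amplitudes that are constant within blocks. Our guarantee does not imply the leading-one cumulative oracle of Anonymous (2027). We do not claim that (9) is optimal.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no experiments, and the proofs have not been independently audited.

## A CONVENTIONS AND TWO MATRIX LEMMAS

Write $X\in\mathcal S(b,d)$ if $X$ is the sum of a matrix of norm at most $b$ and a matrix of rank at most $d$. This is equivalent to $s_{d+1}(X)\le b$. It is also equivalent to $\|Xx\|\le b\|x\|$ on a subspace of codimension at most $d$. Both parameters add under sums. Concatenating $p$ members of $\mathcal S(b,d)$ gives a member of $\mathcal S(\sqrt p\,b,pd)$.

For an isometry $U$, $H\succeq0$, and a contraction $P$, expanding the square gives

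$$\mathcal D(UH,P)\ge\tfrac12\|(P-U)H^{1/2}\|_F^2, \tag{A.1}$$

with equality when $P$ is an isometry.

For a standard Gaussian $p\times n$ matrix with $p\ge n$, each of the events $s_1>\sqrt p+\sqrt n+u$ and $s_n<\sqrt p-\sqrt n-u$ has probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001).

**Lemma A.1 (A memory is an equation for $U$).** *Let $U$ be an isometry and $H\succeq0$. If $Y-UH\in\mathcal S(1,\rho)$ and $\|Y\|\le2^\ell$ for an integer $\ell\ge1$, then*

$$Y-U|Y|\in\mathcal S(7\sqrt\ell,\,2\ell^2\rho).$$

*Proof.* Put $A=\operatorname{polar}(Y)$, $B=|Y|$, $X=A-U$, $T=UHU^\top\succeq0$, and $F=Y-UH$. We must bound $XB$. Since $F^\top A=B-HU^\top A$,

$$TX+XB=F-UF^\top A=:F'. \tag{A.2}$$

Here $F'\in\mathcal S(2,2\rho)$.

Let $\Pi_0$ be the spectral projection of $B$ on $[0,1]$, so that $\|XB\Pi_0\|\le2$. For $1\le b\le\ell$, put $\mu=2^b$ and let $\Pi_b$ be the projection on $(\mu/2,\mu]$. With $R=(\mu I-B)\Pi_b$, equation (A.2) gives

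$$(T+\mu I)X\Pi_b=F'\Pi_b+X\Pi_bR.$$

Iterating $\ell$ times,

$$X\Pi_b=\sum_{i=0}^{\ell-1}(T+\mu I)^{-i-1}F'\Pi_bR^i+(T+\mu I)^{-\ell}X\Pi_bR^\ell.$$

Because $\|R\|\le\mu/2$, the bounded part of $F'$ contributes norm at most $4/\mu$. The last term has norm at most $2^{1-\ell}\le2/\mu$. The low-rank part of $F'$ contributes rank at most $2\ell\rho$. Hence $XB\Pi_b\in\mathcal S(6,2\ell\rho)$.

The ranges of the $\Pi_b$ are orthogonal. Combining the bands gives norm at most $\sqrt{36\ell+4}\le7\sqrt\ell$ and rank at most $2\ell^2\rho$. □

**Lemma A.2 (Consistent equations have an isometric solution).** *Suppose all forms (5) are nonnegative on a subspace $V$ of dimension at least $r$. Then steps 2 and 3 of Algorithm 1 give*

$$\|(\mathbf Y-P\mathbf W)|_V\|\le28\ell\gamma.$$

*Proof.* For $x\in V$, the forms with $\epsilon=1/2$ give

$$\|\mathbf Yx\|^2\le3\|\mathbf Wx\|^2+4\gamma^2\|x\|^2, \tag{A.3}$$

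and the same inequality with $\mathbf Y$ and $\mathbf W$ exchanged.

Write $\mathbf W|_V=BO^\top$ and $\mathbf YO=PA$ with $A,B\succeq0$. On the orthogonal complement of $\operatorname{ran}O$ in $V$, the map $\mathbf W$ vanishes and $\mathbf Y$ has norm at most $2\gamma$. On $\operatorname{ran}O$ the error has norm $\|D\|$, where $D=A-B$. It suffices to show $\|D\|\le(24\ell+2)\gamma$.

Put $\Gamma=A^2-B^2$, so that $AD+DB=\Gamma$. Restricting (5) to $\operatorname{ran}O$ gives

$$\pm\Gamma\preceq N_\epsilon:=\epsilon(A^2+B^2)+\epsilon^{-1}\gamma^2I.$$

Consequently $|x^\top\Gamma y|^2\le(x^\top N_\epsilon x)(y^\top N_\epsilon y)$.

For $0\le b\le\ell$, let $\mathsf A_b$ and $\mathsf B_b$ be the spectral projections of $A$ and $B$ on $[0,\mu_b]$, where $\mu_b=2^b\gamma$. Both equal $I$ at $b=\ell$. Fix $b\ge1$ and take $\epsilon=2^{-b}$. By (A.3), a unit vector $x$ in either range satisfies $x^\top(A^2+B^2)x\le5\mu_b^2$, and therefore $x^\top N_\epsilon x\le6\gamma\mu_b$. Thus

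$$\|\mathsf A_b\Gamma\mathsf B_b\|\le6\gamma\mu_b.$$

Now decompose

$$D=\mathsf A_0D\mathsf B_0+\sum_{b=1}^\ell\Big[(\mathsf A_b-\mathsf A_{b-1})D\mathsf B_b+\mathsf A_{b-1}D(\mathsf B_b-\mathsf B_{b-1})\Big].$$

The first term has norm at most $2\gamma$. Each other term has the form $\Pi D\Pi'$, where one of the two projections selects spectrum above $\mu_b/2$. The Sylvester equation gives

$$\Pi D\Pi'=\int_0^\infty e^{-sA}\,\Pi\Gamma\Pi'\,e^{-sB}\,ds,$$

which has norm at most $12\gamma$. Summing the $2\ell$ terms proves the claim. □

## B FUSION AND THE PATHWISE BOUND

*Proof of Theorem 1.* We first show by induction that all forms (5) are positive definite on $V_0\oplus\dots\oplus V_k$. Given this property at $k-1$, the minimum defining $\tilde q(z)$ is attained at a point $x(z)$ that is linear in $z$. For nonzero $z\in V_k$, we have $q(x,z,0)\ge\tilde q(z)>0$. The case $z=0$ is the induction hypothesis. Also $V_0=\mathbb R^r$, because $\|Y_0z\|=\||Y_0|z\|$. Hence the algorithm is well defined and Lemma A.2 applies.

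Let a subscript $k$ denote restriction to blocks $0,\dots,k$. Since $k+1\le\ell$, Lemma A.1 gives

$$\mathbf Y_k-U\mathbf W_k\in\mathcal S(\gamma,\,2\ell^3\rho_k). \tag{B.1}$$

So there is a subspace $\mathcal G$ of these blocks, of codimension at most $2\ell^3\rho_k$, on which this matrix has norm at most $\gamma$. For a unit $x\in\mathcal G$, put $y=\|\mathbf Yx\|$ and $w=\|\mathbf Wx\|$. As $U$ is an isometry, $|y-w|\le\gamma$, and so

$$|y^2-w^2|\le\gamma(y+w)\le\epsilon(y^2+w^2)+\frac{\gamma^2}{2\epsilon}.$$

Every form (5) is therefore positive definite on $\mathcal G$.

The injective map $z\mapsto(x(z),z)$ sends the nonpositive eigenspace of $\tilde q$ to a subspace on which $q\le0$. That subspace meets $\mathcal G$ only at zero, so its dimension is at most $2\ell^3\rho_k$. There are $2\ell$ forms, hence $\operatorname{codim}V_k\le4\ell^4\rho_k$. Summing over blocks and applying Lemma A.2,

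$$P\mathbf W_k-\mathbf Y_k\in\mathcal S(196\ell^2,\,4\ell^5\rho_k).$$

Let $\mathbf H_k=[H_0\ \cdots\ H_k]$. By assumption, $\mathbf Y_k-U\mathbf H_k\in\mathcal S(\ell,\ell\rho_k)$. With (B.1), this gives $\mathbf H_k-\mathbf W_k\in\mathcal S(8\ell,3\ell^3\rho_k)$. Therefore

$$(P-U)\mathbf H_k=P(\mathbf H_k-\mathbf W_k)+(P\mathbf W_k-\mathbf Y_k)+(\mathbf Y_k-U\mathbf H_k)\in\mathcal S(205\ell^2,\,8\ell^5\rho_k).$$

Finally, $\|P-U\|\le2$, and $(P-U)[\,I\ \ \mathbf H_k\,]$ has the same nonzero singular values as (6). □

*Proof of Theorem 2.* Regardless of feedback, $M_k-\bar S_k=\sigma\sum_sh_{k,s}Z_s$ has independent Gaussian entries of variance $\tau_k^2/m$. With probability at least $1-\delta$, we have $\|M_k-\bar S_k\|\le(a-1)\tau_k$ for every $k$. This implies the bound on $\ell$.

On this event, every description satisfies the hypothesis of Theorem 1 with amplitudes $H_k/(a\tau_k)$. Put

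$$X=P_t-U,\qquad \Omega_k'=I+\sum_{i\le k}\frac{H_i^2}{a^2\tau_i^2}\succeq a^{-2}\Omega_k.$$

Let $\mathcal N_k\subseteq\mathbb R^m$ be spanned by the left singular vectors of $X\Omega_k'^{1/2}$ with singular values above $207\ell^2$. Then $\dim\mathcal N_k\le8\ell^5\rho_k$, and in particular $\mathcal N_0=\{0\}$. Put $\mathcal N_{K+1}=\operatorname{ran}X$.

For $0\le k\le K$, let $\Pi_k$ project onto the orthogonal complement of $\sum_{i\le k}\mathcal N_i$ within $\sum_{i\le k+1}\mathcal N_i$. These projections are mutually orthogonal and $X=\sum_k\Pi_kX$. The matrix $\Pi_kX\Omega_k'^{1/2}$ has norm at most $207\ell^2$ and rank at most $8\ell^5\rho_{k+1}$. Ky Fan's maximum principle gives

$$\|\Pi_kXH^{1/2}\|_F^2\le(207\ell^2)^2\,\big\|H^{1/2}\Omega_k'^{-1}H^{1/2}\big\|_{(8\ell^5\rho_{k+1})}\le Ca^2\ell^9\Psi_k.$$

Sum over $k$ and use the equality case of (A.1). □

## C THE LOWER BOUND

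*Proof of Theorem 3.* We use Assouad's method. Fix $k$ with $\Psi_k>0$, and write $d=\rho_{k+1}$ and $\Omega=\Omega_k$. Let $\psi_1,\dots,\psi_d$ be the top eigenvalues of $\Omega^{-1/2}H_0\Omega^{-1/2}$, with orthonormal eigenvectors $Q\in\mathbb R^{r\times d}$. For $R=Q^\top\Omega^{-1/2}$,

$$\|R\|\le1,\qquad R\Omega^{1/2}=Q^\top,\qquad RH_0R^\top=\operatorname{diag}(\psi_j),\qquad\sum_j\psi_j=\Psi_k.$$

**A family of isometries.** For $\Xi\in\mathbb R^{(m-r)\times d}$ with $\|\Xi\|\le1/2$, define

$$U(\Xi)=\begin{pmatrix}(I-R^\top\Xi^\top\Xi R)^{1/2}\\ \Xi R\end{pmatrix}.$$

Expand $1-\sqrt{1-x}=\sum_{i\ge1}c_ix^i$, where $c_i>0$. Then $U(\Xi)=U(0)+F(\Xi)R$, with

$$F(\Xi)=\begin{pmatrix}-\sum_ic_i(R^\top\Xi^\top\Xi R)^{i-1}R^\top\Xi^\top\Xi\\ \Xi\end{pmatrix}.$$

In particular, $U(\Xi)-U(0)$ has rank at most $d$. Telescoping each product bounds the Frobenius Lipschitz constant of the upper block by $\sum_i2ic_i2^{-(2i-1)}=1/\sqrt3$. Hence

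$$\|(U(\Xi)-U(\Xi'))\Omega^{1/2}\|_F^2\le\tfrac43\|\Xi-\Xi'\|_F^2. \tag{C.1}$$

**The prior.** Let $\xi$ have independent uniform signs, and put $\beta=0.01/\sqrt m$. Let $\Xi$ be the Frobenius projection of $\beta\xi$ onto the ball $\{\|\cdot\|\le1/2\}$. Use $U(\Xi)$ on blocks $0,\dots,k$ and $U(0)$ on older blocks. This path lies in $\mathcal C$.

Comparison with a Gaussian matrix gives $\mathbb E\|\xi\|\le\sqrt{\pi/2}\cdot2\sqrt m$. By Markov's inequality, $\Xi=\beta\xi$ with probability at least $0.9$.

Flipping one sign moves $\Xi$ by at most $2\beta$ in Frobenius norm. By (C.1), the squared shift of the mean of all observations, divided by $\sigma^2$, is

$$\sum_{i\le k}\frac{2^i}{\sigma^2}\|(U(\Xi)-U(\Xi'))H_i\|_F^2\le m\cdot\tfrac43\cdot4\beta^2.$$

Total variation between unit-covariance Gaussians is at most half the distance between their means. It is therefore below $0.1$ here, and any estimate of a given sign errs with probability at least $0.45$.

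**From signs to loss.** Let $P^\perp$ be the last $m-r$ rows of the rule's output. Choose $\hat\Xi$ to minimize $\|(P^\perp-\hat\Xi R)H_0^{1/2}\|_F$. By (A.1) and Pythagoras,

$$2\mathcal D(S_t,P)\ge\|(\hat\Xi-\Xi)RH_0^{1/2}\|_F^2=\sum_{i,j}\psi_j(\hat\Xi_{ij}-\Xi_{ij})^2.$$

The $\psi$-weighted fraction of wrong signs in $\hat\Xi$ lies in $[0,1]$ and has mean at least $0.45$. So it is at least $0.1$ with probability at least $0.35$. With probability at least $1/4$, this occurs together with $\Xi=\beta\xi$, and then

$$2\mathcal D(S_t,P)\ge0.1\,\beta^2(m-r)\Psi_k\ge c\Psi_k.$$

Some path in the support of the prior inherits this probability. Choose $k$ to maximize $\Psi_k$. □

## D DIRECTIONAL RATES AND SEPARATIONS

*Proof of Corollary 4.* (i) Take $H_k=H$ and $\rho_k=\max_{i\le k}\#\{j:s_j(\bar S_i-S_t)>\tau_i\}$ for $k\le K$. Singular value truncation supplies a description. An eigenvalue $\lambda$ of $H$ contributes at most $\lambda/(1+\lambda^2/\tau_k^2)$ to $\Psi_k$. Therefore

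$$\Psi_k\le\rho_{k+1}\min\{\tau_k/2,\ \tau_k^2/s_r(S_t)\}. \tag{D.1}$$

Let $k_j$ be the last $k\le K$ with $\rho_k<j$. For $p\in\{1,2\}$, geometric decay gives

$$\sum_k\rho_{k+1}\tau_k^p=\sum_j\sum_{k\ge k_j}\tau_k^p\le C\sum_j\tau_{k_j}^p.$$

In the definition of $e_j$, an index $k\le k_j$ has $\tau_k\ge\tau_{k_j}$. An index $k>k_j$ includes the term $s_j(\bar S_{k_j+1}-S_t)>\tau_{k_j}/\sqrt2$. So $\tau_{k_j}\le\sqrt2e_j$, and Theorem 2 finishes the proof.

(ii) At time $t$, let $H_k\succeq\lambda I$ be the average of $|S_s|$ over block $k$. Then $\bar S_k-U_tH_k$ is the average of $(U_s-U_t)|S_s|$. Its column space lies in the sum of the column spaces of the last $2^{k+1}$ increments $U_u-U_{u-1}$. For $1\le k\le K$, take $\rho_k$ to be the total rank of those increments, capped at $r$. Then

$$\Psi_k\le\rho_{k+1}\,2^{-k}\,m\sigma^2\bar\lambda/\lambda^2.$$

For $k<K$, each increment enters $\rho_{k+1}$ at no more than $2^{k+2}$ times $t$. For $k=K$, we have $r2^{-K}\le4r/t$. Sum over $t$ and $k$. □

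*Proof of Proposition 5.* Let $U$ consist of the first $r$ coordinate vectors. Obtain $U'$ by replacing its first column with coordinate vector $r+1$. Take $S_t=\lambda U$, and $S_s=\lambda U'$ for $s<t$.

With $H_k=\lambda I$ and $\rho_1=\dots=\rho_K=1$, inequality (D.1) gives $\sum_k\Psi_k\le6\lambda/r$. Also $\|\bar S_k\|/\tau_k\le r$, so $\ell\le C\log r$. Theorem 2 gives the upper bound.

For the lower bound, put $N_h=\sum_sh_sZ_s$. Each of the following holds for all $h$ simultaneously, with probability at least $1-e^{-m/2}$.

- $\|N_h\|\le4\sqrt m\|h\|$. The Sudakov–Fernique inequality bounds the expected supremum over unit $h$ by $\sqrt m+2\sqrt r$, and Gaussian concentration gives the rest.
- The last $m-r$ rows and last $r-1$ columns of $N_h$ have Frobenius norm at least $\sqrt{mr}\|h\|/4$. This is the smallest singular value bound for an $(m-r)(r-1)\times r$ Gaussian matrix, with $u=\sqrt m$.

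Write $M=\sum_sh_sG_s=\lambda(h_tU+bU')+\sigma N_h$, where $b=\sum_{s<t}h_s$. Let $\nu$ be the Frobenius norm of its last $m-r$ rows.

The first event gives $\sigma\|N_h\|\le\lambda\|h\|/2$, and the second gives $\lambda\|h\|\le4\nu$. Entry $(r+1,1)$ gives $\lambda|b|\le\nu+\lambda\|h\|/2\le3\nu$. Hence $\|M\|\le9\nu$. Since $M=\operatorname{polar}(M)|M|$, the last $m-r$ rows of $\operatorname{polar}(M)$ have Frobenius norm at least $1/9$. Now apply (A.1). □

*Proof of Proposition 6.* Let $\lambda=1/20$, fix an isometry $U$, and let $v,w$ be an orthonormal basis of $\mathbb R^2$. Path $\mathsf F$ equals $\lambda U$ until time $t-n$, and $\lambda U(ww^\top-vv^\top)$ afterward. Path $\mathsf V$ agrees with $\mathsf F$ except that $S_t=\lambda Uww^\top$. Path $\mathsf V'$ is built like $\mathsf V$ from a basis $v',w'$ rotated by an angle with sine $n^{-1/2}$.

For any estimate $M=S+E$, summing over the positive singular triples of $S$,

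$$\mathcal D(S,\operatorname{polar}M)\le\sum_j\frac{\|Ev_j\|^2+\|E^\top u_j\|^2}{\lambda_j}.$$

This is contained in Anonymous (2027, Lemma E.1). It also follows by applying (A.2) to $v_j$, with $S$ and $M$ in the roles of $Y$ and $UH$. On $\mathsf F$, it bounds the expected loss of the $n$-step memory by $10/(\lambda n)$. On $\mathsf V$ and $\mathsf V'$, the full-history bias vanishes on the surviving singular pair. That memory therefore has expected loss at most $5/(\lambda n^2)$.

Call an output $P$ *good* for $\mathsf V$ or $\mathsf V'$ if its loss there is at most $\lambda/(32n)$, and good for $\mathsf F$ if its loss there is at most $\lambda$. If $P$ is good for both $\mathsf V$ and $\mathsf V'$, then (A.1) bounds $\|(P-U)w\|$ and $\|(P-U)w'\|$ by $1/(4\sqrt n)$. This forces $\|(P-U)v\|\le1/2$, so the loss on $\mathsf F$ is at least $3\lambda/2$. No output is good for all three paths.

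The observation means under $\mathsf F$ and $\mathsf V'$ are within $\lambda$ and $3\lambda$, respectively, of the mean under $\mathsf V$. The two total variation distances sum to at most $0.1$. Hence, on one of the three paths, the output fails to be good for that path with probability at least $0.3$. In each case the ratio of expected losses is at least $cn$. □

## E STATIONARITY UNDER FEEDBACK

*Proof of Corollary 7.* Let $B_k=\bar S_k-S_t$. Each step is $\eta$ times an isometry, and block $k$ has lags below $2^{k+1}$. Conditions (a) and (b) therefore give, respectively,

$$\|B_k\mathsf L^{-1/2}\|_F\le2^{k+1}\eta\sqrt{\operatorname{tr}\mathsf L},\qquad\|B_k\mathsf L^{-1}\|\le2^{k+1}\eta.$$

Apply Hölder's inequality for Schatten quasi-norms, with exponents $(2,2/5)$ in the first case and $(\infty,1/3)$ in the second. In both cases,

$$\sum_js_j(B_k)^{1/3}\le(2^{k+1}\eta\Lambda)^{1/3}.$$

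We may thus take $H_k=H$ and $\rho_k=\min\{r,\lfloor(2^{k+1}\eta\Lambda/\tau_k)^{1/3}\rfloor\}$ for $1\le k\le K$. By (D.1),

$$\Psi_k\le C(\eta\Lambda m\sigma^2)^{1/3}\quad(k<K),\qquad\Psi_K\le\sigma r\sqrt{m/t}.$$

Either condition also gives the descent inequality

$$f(\Theta_{t+1})\le f(\Theta_t)-\eta\|S_t\|_*+\eta\,\mathcal D(S_t,P_t)+\tfrac12\eta^2\operatorname{tr}\mathsf L.$$

Sum over $t$ and apply Theorem 2 at level $\delta/T$:

$$\frac1T\sum_{t\le T}\|S_t\|_*\le\frac{\Delta}{\eta T}+\frac{\eta\operatorname{tr}\mathsf L}{2}+\tilde O\Big((\eta\Lambda m\sigma^2)^{1/3}+\sigma r\sqrt{m/T}\Big).$$

The hidden logarithms have a deterministic bound, because $\|S_t\|\le\|S_1\|+\eta T\operatorname{tr}\mathsf L$. Taking $\eta$ to be $\min\{\varepsilon/\operatorname{tr}\mathsf L,\ \varepsilon^3/(\Lambda m\sigma^2)\}$ divided by a sufficiently large polylogarithmic factor gives (9). □
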